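# On the Secrecy Capacity of the Gaussian Interference Channel: Regimes Where Interference Replaces Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact secrecy sum capacity of the two-user Gaussian interference channel with an external eavesdropper on an explicit, nonempty open set of gains and powers. On this set, two transmitters that share neither messages nor randomness attain the secrecy sum capacity of a single two-antenna transmitter with the same diagonal input covariance constraint, including its beamforming and dirty paper coding gains. The scheme is a lattice form of cooperative binning. Under related explicit conditions, it gives the secrecy capacity of the non-degraded Gaussian wiretap channel with a helper and the entire secrecy capacity region of the non-degraded two-user Gaussian multiple access wiretap channel. For nearly aligned interference channels, in a specified high-SNR limit, the gap to the entire cooperative region tends to zero. There are symmetric channels whose sum capacity is arbitrarily large while binning and jamming with Gaussian random codes achieve an arbitrarily small rate.

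## I. Introduction

We consider two interfering transmitter-receiver pairs whose messages must be hidden from an external eavesdropper. Koyluoglu and El Gamal [1], [2] showed that interference can be useful in this model, since the users can jointly supply the randomness that confuses the eavesdropper. Their achievable region leaves open how much interference is ultimately worth.

Later work on this model and its relatives established gains from structured codes [3], secure degrees of freedom [4], and approximate finite-SNR results [5]–[7]. For the multiple access and helper models, Sato-type upper bounds were derived in [8], [9], where they were observed to be tight in degraded cases.

In this work, we show that interference can be worth exactly as much as joint encoding under the same input covariance constraint. For example, take the symmetric channel with power $P$, cross gain $c\ne1$ and eavesdropper gain $c_e\ge(1+\sqrt c)^2/2$, and put
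$$\xi=\frac{P(1-\sqrt c)^2/2}{1-(1+\sqrt c)^2/(4c_e)} .\tag{1}$$
Whenever $P(1+\sqrt c)^2\ge 40(1+\xi)^2$, its secrecy sum capacity is exactly $\frac12\log(1+\xi)$.

Our general sum capacity result is Theorem 2. Theorem 3 treats the whole region in a near-alignment limit, and Corollary 2 treats the helper and multiple access channels. The conditions in these results are sufficient, and we do not claim that they are necessary. At finite SNR we determine only part of the boundary of the interference channel's region.

The scheme builds on several known ideas. Lattice jamming appears in [3], and the decoding of sums through nested lattices in [12], [13]. Secrecy from Gaussians that are flat modulo a lattice is due to [14]. The conversion of a source coding protocol into a channel code follows [15], and the lattice averaging follows [16]. The converse is of Sato type, as in [8], [9], and its dual variables are familiar from broadcast duality [17]. The cooperative capacity region is known from [10], [11].

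The new step is to split the correlated auxiliary variables of an optimal cooperative code between two independent encoders with no loss of rate. To our knowledge, these bounds were not previously known to be attained by independent transmitters on open sets of non-degraded channels.

Section II gives the model, Section III the coding theorem, and Section IV the capacity results. Section V concludes the paper.

## II. System Model

After normalizing both powers to one, the channel is
$$Y_i=h_i^{\mathsf T}X+N_i,\qquad i\in\{1,2,e\},$$
where $X=(X_1,X_2)^{\mathsf T}$, $h_i\in\mathbb R^2$, and the noises are standard Gaussian and i.i.d. in time. The standard form of [1] corresponds to
$$h_1=\begin{pmatrix}\sqrt{P_1}\\ \sqrt{c_{21}P_2}\end{pmatrix},\quad h_2=\begin{pmatrix}\sqrt{c_{12}P_1}\\ \sqrt{P_2}\end{pmatrix},\quad h_e=\begin{pmatrix}\sqrt{c_{1e}P_1}\\ \sqrt{c_{2e}P_2}\end{pmatrix}.$$
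We assume that the channel is *non-degraded*: neither $h_1$ nor $h_2$ is parallel to $h_e$.

Transmitter $k$ has a uniform message $W_k$ and private randomness, all mutually independent. Each of its codewords satisfies $\|\mathbf X_k\|^2\le n$. A rate pair is achievable if receiver $k$ recovers $W_k$ with vanishing error probability and $I(W_1,W_2;\mathbf Y_e)=o(n)$. The closure of the achievable pairs is the secrecy capacity region $\mathbb C$. Our codes in fact give $I(W_1,W_2;\mathbf Y_e)\to0$.

The *cooperative region* $\mathbb C^{\rm co}$ is defined in the same way for one encoder that knows both messages, controls both inputs, and has time-averaged input covariance $\preceq I$. Independent inputs have diagonal covariance, so $\mathbb C\subseteq\mathbb C^{\rm co}$.

Logarithms are to base two, and boldface denotes length-$n$ sequences. For jointly Gaussian variables, $v(U|S)$ is the conditional variance. We abbreviate $r_k=2^{2R_k}$.

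## III. Cooperative Binning with Lattices

We start from auxiliary variables that a cooperative transmitter might use. The variable $T_j$ is intended for receiver $j$, and $T_e$ carries no message.

**Definition 1.** $\mathcal P$ is the set of pairs $p=(T,D)$ in which $T=(T_1,T_2,T_e)^{\mathsf T}$ is a nondegenerate zero-mean Gaussian vector and $X=DT$ has independent entries with variances in $(0,1]$. Define $\delta_i$ and $\rho_i$ by
$$X_2=\sum_i\delta_iT_i,\qquad \rho_i=\mathsf E[T_iX_2]/\mathsf E[X_2^2].$$
Thus $\sum_i\delta_i\rho_i=1$.

**Definition 2.** $\mathcal R_{\rm I}(p)$ is the set of nonnegative rate pairs satisfying
$$r_1\,v(T_1|T_e,Y_1)<v(T_1|T_e,Y_e),\tag{2a}$$
$$r_2\,v(T_2|T_e,Y_2)<v(T_2|T_1,T_e,Y_e),\tag{2b}$$
$$\max_{j=1,2}v(T_e|Y_j)<\rho_e^2\min\Big\{\frac{\delta_1^2v(T_1|T_e,Y_1)}{r_2},\ \delta_2^2v(T_2|T_e,Y_2)\Big\}.\tag{2c}$$

**Definition 3.** $\mathcal R_{\rm II}(p)$ is the set of nonnegative rate pairs satisfying
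$$r_1\,v(T_1|Y_1)<v(T_1|Y_e),\tag{3a}$$
$$r_2\,v(T_2|Y_2)<v(T_2|T_1,Y_e),\tag{3b}$$
$$r_2\max\Big\{\frac{r_1v(T_1|Y_1)}{\rho_1^2},\ \frac{v(T_2|Y_2)}{\rho_2^2}\Big\}<\delta_e^2\,v(T_e|T_1,T_2,Y_e).\tag{3c}$$
A zero denominator means that the condition fails.

Each definition also has a *one-message version*. There $T=(T_1,T_e)^{\mathsf T}$ and $R_2=0$, and we delete inequality (b), the variable $T_2$, and all terms involving $Y_2$.

Inequalities (a) and (b) are the rate constraints of a cooperative secret broadcast code. The next theorem says that separating the encoders costs only the side condition (c).

**Theorem 1.** For every $p\in\mathcal P$, we have $\mathcal R_{\rm I}(p)\cup\mathcal R_{\rm II}(p)\subseteq\mathbb C$. The same holds for the one-message versions, and with the users exchanged.

### A. Lattices

Let $q\in[n^2,2n^2]$ be prime. A $k$-dimensional subspace $\mathcal C\subseteq\mathbb F_q^n$ defines the lattice
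$$\Lambda=n^{-1}\{x\in\mathbb Z^n: x\bmod q\in\mathcal C\},$$
of covolume $V=n^{-n}q^{n-k}$. We call $V^{2/n}/(2\pi e)$ its *level*. Any fixed positive level is attained in the limit by a suitable $k=n/2+o(n)$. A quantity is *negligible* if it is $e^{-\Omega(n)}$.

**Lemma 1.** Let $\mathcal C$ be a uniformly random $k$-dimensional subspace, with level tending to $\ell>0$, and let $\mathbf N\sim\mathcal N(0,vI_n)$.

1. If $v<\ell$, then $\mathbf N$ can be recovered from $\mathbf N\bmod\Lambda$ with negligible average error probability.
2. If $v>\ell$, then the expected total variation distance of $\mathbf N\bmod\Lambda$ from the uniform law on $\mathbb R^n/\Lambda$ is negligible.

*Proof.* A point $\lambda\in n^{-1}\mathbb Z^n$ with $0<\|\lambda\|<n$ has $n\lambda\not\equiv0\pmod q$. Therefore
$$\Pr\{\lambda\in\Lambda\}\le q^{k-n}=n^{-n}/V.\tag{4}$$

1\) Choose $v<v'<\ell$, and decode to the unique point of the coset in the centered ball of radius $\sqrt{nv'}$. The vector $\mathbf N$ lies outside this ball with negligible probability. Comparing volumes, any translate of the ball contains at most $n^n\big(2\pi e(\sqrt{v'}+1/n)^2\big)^{n/2}$ points of $n^{-1}\mathbb Z^n$. By (4), a competing point exists with probability at most $(v'/\ell+o(1))^{n/2}$.

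2\) Choose $v'<v$ with $\ell e^{1-v'/v}<v$. Let $\phi$ be the density of $\mathbf N$ restricted to $nv'\le\|x\|^2\le2nv$, and let $\omega$ be its mass. Both $1-\omega$ and $V\sup\phi$ are negligible. Put
$$f(x)=\sum_{\lambda\in\Lambda}\phi(x+\lambda),\qquad \psi(\lambda)=\int\phi(x)\phi(x+\lambda)\,dx.$$
The Cauchy–Schwarz inequality gives
$$\Big(\int_{\mathbb R^n/\Lambda}|f-1/V|\Big)^2\le V\sum_{\lambda\in\Lambda}\psi(\lambda)-2\omega+1.$$
The term $\lambda=0$ is at most $V\sup\phi$. For large $n$, the function $\psi$ vanishes when $\|\lambda\|\ge n$, and it is bounded by the $\mathcal N(0,2vI_n)$ density. By (4) and Poisson summation, the other terms have total expectation at most
$$\Big(\sum_{m\in\mathbb Z}e^{-4\pi^2vn^2m^2}\Big)^n,$$
which exceeds one by a negligible amount. ∎

We use the lemma as follows. If $(\mathbf U,\mathbf S)$ is i.i.d. jointly Gaussian, then $\mathbf U-\mathsf E[\mathbf U|\mathbf S]$ is white and independent of $\mathbf S$. Hence, up to negligible error:

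- **Decoding.** If the level exceeds $v(U|S)$, then $\mathbf S$ and $\mathbf U\bmod\Lambda$ determine $\mathbf U$.
- **Flatness.** If the level is below $v(U|S)$, then $\mathbf U\bmod\Lambda$ is uniform and independent of $\mathbf S$.

### B. Proof of Theorem 1

We first consider a source model. Transmitter 1 draws i.i.d. Gaussian pairs $(\mathbf A,\mathbf B)$, and transmitter 2 independently draws $\mathbf C$. Each sends a linear function of its own sequences. Each also computes from them a public value $F_k$ and a secret label $W_k$. At the end, the public values will be fixed and the labels will become messages.

Fix $\theta>1$ close to one. Take a uniformly random ordered basis of $\mathbb F_q^n$. Let $\Lambda[x]$ be the lattice of an initial segment of this basis, with limiting level $\theta x$. These lattices are nested: $\Lambda[x]\subseteq\Lambda[y]$ for $x\ge y$.

Let $\Lambda^+[x]$ be obtained by adjoining the last $\lfloor nR_2/\log q\rfloor$ basis vectors. For large $n$ these lie outside all initial segments in use, so $\Lambda^+[x]$ has limiting level $\theta x/r_2$. Every subspace used is uniformly distributed. Thus one basis makes all of our finitely many decoding and flatness errors negligible.

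Each mode below uses lattices $\Lambda_A'\subseteq\Lambda_A$ and $\Lambda_C'\subseteq\Lambda_C$, of indices $2^{nR_1+o(n)}$ and $2^{nR_2+o(n)}$. Number measurably the $\Lambda_A'$-cosets inside each $\Lambda_A$-coset, and let $W_1$ be the number of $\mathbf A\bmod\Lambda_A'$. Define $W_2$ in the same way from $\mathbf C\bmod\Lambda_C'$.

*1) Mode I.* Condition (2c) forces $\rho_e\delta_1\delta_2\ne0$. Set
$$C=X_2,\quad S=T_e/\rho_e,\quad A=\delta_1(T_1-\rho_1S),\quad B=\delta_2(T_2-\rho_2S).$$
Then $(A,B)$ is independent of $C$, and $\sum_i\delta_i\rho_i=1$ gives
$$S=C-A-B.$$
The triple $(A,B,C)$ is an invertible linear function of $T$. Since $X_1$ is independent of $C$, it is a linear function of $(A,B)$, as required.

Put $\alpha=v(A|S,Y_1)$, $\beta=v(B|S,Y_2)$ and $x=\min\{\alpha,r_2\beta\}$. Choose
$$\Lambda_A=\Lambda[\alpha],\qquad\Lambda_B=\Lambda^+[r_2\beta],\qquad\Lambda_C=\Lambda^+[x],$$
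$$\Lambda_A'=\Lambda[r_1\alpha],\qquad\Lambda_B'=\Lambda[r_2\beta],\qquad\Lambda_C'=\Lambda[x].$$
We have $\Lambda_A+\Lambda_B'\subseteq\Lambda_C'$ and $\Lambda_B\subseteq\Lambda_C$. The natural map $\Lambda_B/\Lambda_B'\to\Lambda_C/\Lambda_C'$ is a bijection. The public values are
$$F_1=(\mathbf A\bmod\Lambda_A,\ \mathbf B\bmod\Lambda_B),\qquad F_2=\mathbf C\bmod\Lambda_C.$$

The pair $F=(F_1,F_2)$ determines $\mathbf S\bmod\Lambda_C$. By (2c), both receivers decode $\mathbf S$. Receiver 1 then decodes $\mathbf A$ and obtains $W_1$. Receiver 2 decodes $\mathbf B$. It also knows $\mathbf A$ modulo $\Lambda_A\subseteq\Lambda_C'$, so it obtains $\mathbf C=\mathbf S+\mathbf A+\mathbf B$ modulo $\Lambda_C'$, and hence $W_2$.

For secrecy, apply flatness to $\mathbf B$ given $(\mathbf A,\mathbf S,\mathbf Y_e)$, using (2b). Then apply it to $\mathbf A$ given $(\mathbf S,\mathbf Y_e)$, using (2a). Up to negligible error, $(\mathbf A\bmod\Lambda_A',\mathbf B\bmod\Lambda_B')$ is uniform and independent of $(\mathbf S,\mathbf Y_e)$.

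Under this ideal law, $W_1$ is uniform given $(F_1,\mathbf S,\mathbf Y_e)$. Given also $W_1$, the residue $\mathbf B\bmod\Lambda_B'$ is uniform on a coset of $\Lambda_B/\Lambda_B'$. The bijection above makes $W_2$ uniform as well. Finally, $F_2$ is a function of $(F_1,\mathbf S)$. So $(W_1,W_2)$ is uniform and independent of $(F,\mathbf Y_e)$, up to negligible error.

*2) Mode II.* Condition (3c) forces $\rho_1\rho_2\delta_e\neq0$. Set
$$C=X_2,\quad S_j=T_j/\rho_j,\quad A=S_1-C,\quad B=S_2-C.$$
As before, $(A,B)$ is independent of $C$ and determines $X_1$. Put $\alpha=v(S_1|Y_1)$, $\beta=v(S_2|Y_2)$ and $x=r_2\max\{r_1\alpha,\beta\}$. Choose
$$\Lambda_A=\Lambda^+[r_2\alpha],\qquad\Lambda_A'=\Lambda^+[r_1r_2\alpha],$$
and define the other four lattices by the formulas of Mode I. Now
$$\Lambda_C\subseteq\Lambda_A'\cap\Lambda_B,\qquad \Lambda_C\cap\Lambda_B'=\Lambda_C'.$$
The public values are
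$$F_1=(\mathbf A\bmod\Lambda_A,\ \mathbf B\bmod\Lambda_B'),\qquad F_2=\mathbf C\bmod\Lambda_C.$$

They determine $\mathbf S_1\bmod\Lambda_A$ and $\mathbf S_2\bmod\Lambda_B$, so receiver $j$ decodes $\mathbf S_j$. Receiver 1 obtains $\mathbf A=\mathbf S_1-\mathbf C$ modulo $\Lambda_A'$. Receiver 2 obtains $\mathbf C=\mathbf S_2-\mathbf B$ modulo $\Lambda_B'$, which together with $F_2$ gives $\mathbf C\bmod\Lambda_C'$.

By (3c), (3b) and (3a), three applications of flatness show that
$$(\mathbf S_1\bmod\Lambda_A',\ \mathbf S_2\bmod\Lambda_B',\ \mathbf C\bmod\Lambda_C')$$
is uniform and independent of $\mathbf Y_e$, up to negligible error. Since $\Lambda_C'\subseteq\Lambda_A'\cap\Lambda_B'$, subtracting the third coordinate from the first two is an automorphism of the product torus. The same statement therefore holds with $\mathbf A,\mathbf B$ in place of $\mathbf S_1,\mathbf S_2$. Again $(W_1,W_2)$ is uniform and independent of $(F,\mathbf Y_e)$, up to negligible error.

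For the one-message versions, omit $B$, $S_2$, $\beta$ and receiver 2 throughout.

*3) From the source model to a code.* All inequalities used are strict. We may therefore scale the transmitted signals by a factor slightly below one before choosing the lattices. A power violation then has negligible probability.

Now draw $F$ from its source law and draw the messages uniformly and independently. Let transmitter $k$ sample its input from the source law conditioned on $(F_k,W_k)$. It sends zero if this law is undefined or the sample violates the power constraint.

In the source model, the two inputs are conditionally independent given $(F,W_1,W_2)$, with exactly these conditional laws. This is because $(F_k,W_k)$ is a function of transmitter $k$'s sequences alone. The new joint law is therefore within negligible total variation of the source law.

Averaging over $F$ gives a fixed value $f$ for which two quantities are negligible: the error probability, and the distance of $(W_1,W_2,\mathbf Y_e)$ from the product of the uniform law with the law of $\mathbf Y_e$. This value is part of the public code description, so no common randomness remains.

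If the distance is $\epsilon_n$, the message pair can be coupled, with mismatch probability $\epsilon_n$, to a uniform variable independent of $\mathbf Y_e$. Fano's inequality gives $I(W_1,W_2;\mathbf Y_e)\le O(n\epsilon_n)+H_b(\epsilon_n)\to0$, where $H_b$ is the binary entropy. ∎

## IV. Secrecy Capacity Results

### A. The Sum Capacity

Call a $2\times2$ matrix $\Gamma\succ0$ *feasible* if $h_i^{\mathsf T}\Gamma h_i\le1$ for $i=1,2,e$. Write
$$J=\Gamma^{-1},\qquad\Delta=\det(I+J),\qquad \bar C(\Gamma)=\frac12\log\frac{\Delta}{1+\|h_e\|^2}.$$

**Lemma 2.** For feasible $\Gamma$, every pair in $\mathbb C^{\rm co}$ satisfies $R_1+R_2\le\bar C(\Gamma)$. The bound $R_1\le\bar C(\Gamma)$ needs only the constraints $i=1,e$.

*Proof.* Let $\tilde Y=X+\tilde N$ with $\tilde N\sim\mathcal N(0,\Gamma)$. Each $Y_i$ can be generated by adding independent noise of variance $1-h_i^{\mathsf T}\Gamma h_i$ to $h_i^{\mathsf T}\tilde Y$. By Fano's inequality and secrecy,
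$$n(R_1+R_2)-o(n)\le I(W_1,W_2;\tilde{\mathbf Y}|\mathbf Y_e)\le h(\tilde{\mathbf Y}|\mathbf Y_e)-h(\tilde{\mathbf Y}|\mathbf X,\mathbf Y_e).$$
The last term does not depend on the input law.

Let $LY_e$ be the best estimate of $\tilde Y$ when $X\sim\mathcal N(0,I)$. Bound $h(\tilde{\mathbf Y}|\mathbf Y_e)$ by $\sum_t h(\tilde Y(t)-LY_e(t))$. The Gaussian entropy bound, concavity of $\log\det$, and the covariance constraint show that this is largest for i.i.d. $\mathcal N(0,I)$ inputs. For those inputs, $I(X;\tilde Y|Y_e)=\bar C(\Gamma)$. The argument for $R_1$ is the same. ∎

The feasible set is bounded, and $\bar C(\Gamma)\to\infty$ as $\Gamma$ becomes singular, so a minimizer exists. The constraints are linear. Hence there are multipliers $m_i\ge0$ with $\Gamma^{-1}-(I+\Gamma)^{-1}=\sum_i m_ih_ih_i^{\mathsf T}$. Multiplying by $\Gamma$ on both sides and writing $d_i=\Gamma h_i$, we obtain
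$$(I+J)^{-1}=\sum_i m_id_id_i^{\mathsf T},\qquad h_i^{\mathsf T}\Gamma h_i=1\ \text{ whenever } m_i>0.\tag{5}$$

Fix any feasible solution of (5) with $m_i\geq 0$, and define
$$G_{ij}=h_i^{\mathsf T}\Gamma h_j,\qquad \delta_i=(d_i)_2,\qquad \rho_i=m_i(d_i+h_i)_2,$$
$$\nu_i=m_i(1-G_{ie}^2),\qquad \tau_{ij}=m_i+\frac{m_i^2(1-G_{ij}^2)\,\Delta}{1+\|h_j\|^2}.$$
We now state the main result.

**Theorem 2.** Suppose that $m_1,m_e>0$ and that at least one of the following holds:
$$\max\{\tau_{e1},\tau_{e2}\}<\rho_e^2\min\{(1-\nu_2)m_1\delta_1^2,\ m_2\delta_2^2\},\tag{I}$$
$$\max\{\tau_{1e}/\rho_1^2,\ m_2/\rho_2^2\}<(1-\nu_2)\,m_e\delta_e^2.\tag{II}$$
If $m_2=0$, the second entry of each maximum and minimum is omitted. Then
$$\max_{\mathbb C}(R_1+R_2)=\max_{\mathbb C^{\rm co}}(R_1+R_2)=\bar C(\Gamma).$$
The maximum is attained at a pair with $R_2=-\frac12\log(1-\nu_2)$. The same statement holds with the users exchanged.

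*Proof.* Keep only the indices with $m_i>0$. Let $D$ have columns $d_i$, and let $M=\operatorname{diag}(m_i)$. Thus $DMD^{\mathsf T}=(I+J)^{-1}$.

The nonzero eigenvalues of $M^{1/2}D^{\mathsf T}JDM^{1/2}$ are those of $J(I+J)^{-1}$, which are below one. We can therefore take $T$ to be zero-mean Gaussian with inverse covariance
$$\Sigma^{-1}=M^{-1}-D^{\mathsf T}JD\succ0,$$
and set $X=DT$. Direct multiplication gives $\Sigma^{-1}MD^{\mathsf T}(I+J)=D^{\mathsf T}$. It follows that
$$\operatorname{Cov}(X)=I,\qquad \mathsf E[T_iX]=m_i(d_i+h_i).$$
So $(T,D)\in\mathcal P$, and its parameters $\delta_i,\rho_i$ are the ones defined above.

Given $Y_j$, the inverse covariance of $T$ is $M^{-1}-D^{\mathsf T}(J-h_jh_j^{\mathsf T})D$. Because $h_j^{\mathsf T}\Gamma h_j=1$, the matrix $J-h_jh_j^{\mathsf T}$ is positive semidefinite of rank one. The conditional inverse covariance thus has the form
$$M^{-1}-\sigma\sigma^{\mathsf T},\qquad \sigma_i^2=1-G_{ij}^2.\tag{6}$$
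In particular $\sigma_j=0$. Hence, given $Y_j$, the variable $T_j$ has variance $m_j$ and is independent of the other entries of $T$.

Sylvester's determinant identity gives
$$1-\sigma^{\mathsf T}M\sigma=\det\big(I-(I+J)^{-1}(J-h_jh_j^{\mathsf T})\big)=\frac{1+\|h_j\|^2}{\Delta}.\tag{7}$$
Inverting (6) by the Sherman–Morrison formula now yields $v(T_i|Y_j)=\tau_{ij}$.

For $j=e$, equation (7) reads $1-\nu_1-\nu_2=2^{-2\bar C(\Gamma)}$, and (6) gives
$$v(T_1|Y_e)=m_1\frac{1-\nu_2}{1-\nu_1-\nu_2},\qquad v(T_2|T_1,Y_e)=\frac{m_2}{1-\nu_2}.$$
By the conditional independence just noted, conditioning on $T_e$ changes none of the variances in (2a) and (2b). In both modes, inequalities (a) and (b) therefore become
$$r_1<\frac{\tau_{1e}}{m_1}=\frac{1-\nu_2}{1-\nu_1-\nu_2},\qquad r_2<\frac1{1-\nu_2}.\tag{8}$$
If $m_2=0$, we use the one-message version and only the first inequality.

Non-degradedness gives $\nu_j>0$ whenever $m_j>0$, so each bound that is used exceeds one. The product of the two bounds is $2^{2\bar C(\Gamma)}$. At the limiting values in (8), conditions (2c) and (3c) are exactly (I) and (II), and they remain true at lower rates. Theorem 1 and Lemma 2 complete the proof. ∎

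**Corollary 1.** Let $P_1=P_2=P$, $c_{12}=c_{21}=c\ne1$, and $c_{1e}=c_{2e}=c_e\ge(1+\sqrt c)^2/2$. Define $\xi$ by (1), and assume $P(1+\sqrt c)^2\ge40(1+\xi)^2$. Then the secrecy sum capacity is $\frac12\log(1+\xi)$. Every pair with this sum and with
$$R_1,R_2\ge\frac12\log\frac{2+2\xi}{2+\xi}$$
belongs to $\mathbb C$. Moreover, Theorem 2 applies throughout an open neighborhood of this channel in the space of all six parameters.

*Proof.* Let $u=(1,1)^{\mathsf T}/\sqrt2$ and $u_\perp=(1,-1)^{\mathsf T}/\sqrt2$. Then $h_{1,2}=au\pm bu_\perp$ and $h_e=\sqrt E\,u$, where
$$a=\sqrt{P/2}\,(1+\sqrt c),\qquad b=\sqrt{P/2}\,(1-\sqrt c),\qquad E=2c_eP.$$
Put $s=a^2/E$. We have $s\le\frac12$, $\xi=b^2/(1-s)$ and $a^2\ge20(1+\xi)^2$. Substitution verifies (5) for
$$\Gamma=\frac{uu^{\mathsf T}}{E}+\frac{u_\perp u_\perp^{\mathsf T}}{\xi},\quad m_1=m_2=\frac{\xi}{2(1-s)(1+\xi)},\quad m_e=\frac E{1+E}-2sm_1.$$
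Here $m_e(1+E)\ge(E-\xi)/(1+\xi)>0$. Also
$$\Delta=(1+E)(1+\xi),\qquad G_{je}^2=s,\qquad \nu_j=\frac{\xi}{2+2\xi}<\frac12\quad(j=1,2).$$

We check (I). Since $\rho_e^2=m_e^2(1+E)^2/(2E)$ and $\xi\le(1+\xi)^2/4$,
$$\frac{\tau_{ej}}{\rho_e^2}\le2(1+\xi)\Big[\frac1{E-\xi}+\frac{1-s}{a^2}\Big]\le\frac{2(1+\xi)}{a^2-\xi}<\frac{0.102}{1+\xi}.$$
Next, $\delta_{1,2}=(a/E\mp b/\xi)/\sqrt2$. The number $\zeta=a\xi/(|b|E)$ satisfies
$$\zeta^2=\frac{s^2\xi}{(1-s)a^2}\le\frac1{160}.$$
Consequently
$$(1-\nu_2)m_j\delta_j^2\ge\frac{(1-\zeta)^2}{8(1+\xi)}>\frac{0.105}{1+\xi},\qquad j=1,2.$$
Thus (I) holds. Theorem 2, symmetry and time sharing give the stated segment.

The three vectors $h_i$ are pairwise nonparallel, so the matrices $h_ih_i^{\mathsf T}$ form a basis of the symmetric $2\times2$ matrices. For nearby channels, the equations $h_i^{\mathsf T}\Gamma h_i=1$ and (5) therefore determine $\Gamma$ and $m$ continuously. All strict inequalities persist. ∎

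### B. The Entire Region Near Alignment

The next result also covers weak eavesdroppers, for which $m_e$ may be zero.

**Theorem 3.** Fix an orthonormal basis $u,u_\perp$ of $\mathbb R^2$ with no zero coordinates. Fix $\tilde h_i=(a_i,b_i)^{\mathsf T}$ with all $a_i\ne0$, and with neither $\tilde h_1$ nor $\tilde h_2$ parallel to $\tilde h_e$. For the channels
$$h_i=ta_iu+b_iu_\perp,$$
the Hausdorff distance between $\mathbb C(t)$ and $\mathbb C^{\rm co}(t)$ tends to zero as $t\to\infty$.

*Proof.* In the input coordinates $(tu^{\mathsf T}X,u_\perp^{\mathsf T}X)$, the channel vectors are the fixed $\tilde h_i$, and the covariance constraint is $\operatorname{diag}(t^2,1)$. Define
$$f_j(K)=\frac12\log\frac{1+\tilde h_j^{\mathsf T}K\tilde h_j}{1+\tilde h_e^{\mathsf T}K\tilde h_e}.$$
We use the theorem of Ekrem and Ulukus [10]. Under a covariance constraint $K_0$, the cooperative region is generated, by convex combinations and rate reductions, by the nonnegative pairs
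$$R_1=f_1(K_1+K_2)-f_1(K_2),\qquad R_2=f_2(K_2),\tag{9}$$
and their counterparts with the users exchanged. Here $K_j\succeq0$ and $K_1+K_2\preceq K_0$. With one receiver, the capacity is $\max_{0\preceq K\preceq K_0}f_j(K)$.

The regions $\mathbb C^{\rm co}(t)$ increase with $t$. They are uniformly bounded: apply Lemma 2 with $J=\eta(t^2uu^{\mathsf T}+u_\perp u_\perp^{\mathsf T})$, where $\eta=\max_i\|\tilde h_i\|^2$. By compactness and time sharing, it suffices to show the following. Each pair (9) that is Pareto optimal in some $\mathbb C^{\rm co}(t_0)$ has distance tending to zero from $\mathbb C(t)$.

*Reduction to rank one.* Suppose first that both rates are positive. If $K_2$ had rank two, we could choose a nonzero $K_N$ with $0\preceq K_N\preceq K_2$ and $K_N\tilde h_2=0$. Then $f_2(K_N)<0$. Transmit independent Gaussian noise of covariance $K_N$, and apply [10] to the resulting channel with layers $K_1$ and $K_2-K_N$. This achieves $(R_1,R_2-f_2(K_N))$, contradicting Pareto optimality.

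Next, replace $K_1$ by $K_1\tilde h_1\tilde h_1^{\mathsf T}K_1/(\tilde h_1^{\mathsf T}K_1\tilde h_1)\preceq K_1$. This does not decrease $R_1$. Thus we may write $K_j=z_jz_j^{\mathsf T}$ with $z_j=(x_j,y_j)^{\mathsf T}$ and $y_1^2+y_2^2\le1$.

Let
$$\kappa=\frac{(\tilde h_2^{\mathsf T}z_1)(\tilde h_2^{\mathsf T}z_2)}{1+(\tilde h_2^{\mathsf T}z_2)^2}$$
be Costa's coefficient [18]. Since $a_2\ne0$, the expression $y_1-\kappa y_2$ is a nonzero linear form in $z_1$. An arbitrarily small perturbation therefore ensures
$$y_2\ne0,\qquad y_1-\kappa y_2\ne0,\qquad \lambda:=y_1^2+y_2^2<1.$$

*Application of Theorem 1.* In the original coordinates, put $w_j=x_ju/t+y_ju_\perp$. Let $\lambda_t$ be the largest eigenvalue of $w_1w_1^{\mathsf T}+w_2w_2^{\mathsf T}$, and choose $w_0$ with $\sum_{j=0}^2w_jw_j^{\mathsf T}=\lambda_tI$. Then $\lambda_t\to\lambda$ and, with a suitable sign, $w_0\to\sqrt\lambda\,u$.

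For independent standard Gaussians $Z_0,Z_1,Z_2$, set
$$X=\sum_{j=0}^2w_jZ_j,\qquad T_e=Z_0,\quad T_1=Z_1,\quad T_2=Z_2+\kappa Z_1.$$
This defines an element of $\mathcal P$ for large $t$. The choice of $\kappa$ gives $v(T_2|T_e,Y_2)=1/(1+(\tilde h_2^{\mathsf T}z_2)^2)$. So the rate bounds (2a) and (2b) are exactly the rates (9).

The variances on the right of (2c) are positive and independent of $t$. The numbers $\delta_1,\delta_2,\rho_e$ converge to
$$(y_1-\kappa y_2)(u_\perp)_2,\qquad y_2(u_\perp)_2,\qquad u_2/\sqrt\lambda,$$
which are all nonzero. Meanwhile $|h_j^{\mathsf T}w_0|\to\infty$, and the other terms in $Y_j$ have fixed variance, so $v(T_e|Y_j)\to0$. Hence (2c) holds for all large $t$, and the perturbed pair lies in $\mathbb C(t)$.

If one rate is zero, the other is at most the one-receiver capacity. Relabel its user as user 1 and take $K_2=0$. The same argument, with $Z_2$ omitted and $\kappa=0$, applies through the one-message version of Theorem 1. ∎

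### C. Numerical Results and Discussion

We compare Corollary 1 with the Gaussian region of [1], including its jamming, power control and time sharing.

Let $U$ be the collection of codebook variables that receiver 1 decodes in that scheme, and let $Q$ be the time-sharing variable. The decoding and randomization constraints of [1] imply
$$R_1\le I(U;Y_1|Q)-I(U;Y_e|Q).$$
For a fixed value of $Q$, let $p_k$ be the total power of transmitter $k$, and let $p_k'\le p_k$ be its power outside $U$. On a symmetric channel with $c_e\ge1$, the difference is
$$\frac12\log\frac{1+p_1+cp_2}{1+p_1'+cp_2'}-\frac12\log\frac{1+c_e(p_1+p_2)}{1+c_e(p_1'+p_2')}\le\frac12|\log c|.$$
Indeed, replacing $c$ by one changes the first term by at most $\frac12|\log c|$, and the resulting difference is nonpositive. The sum rate of that region is therefore at most $|\log c|$.

The following channels satisfy the hypotheses of Corollary 1 with $c_e=4$. Rates are in bits per channel use.

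| $P$ | $c$ | Secrecy sum capacity | Sum rate of the Gaussian region of [1] |
|---|---|---|---|
| $10^2$ | $1.21$ | $0.379$ | $\le0.276$ |
| $10^3$ | $1.21$ | $1.491$ | $\le0.276$ |
| $10^6$ | $1.0201$ | $3.043$ | $\le0.029$ |

If $c\to1$ with $P=|1-\sqrt c|^{-3}$ and $c_e=4$, the hypotheses eventually hold. The capacity then tends to infinity while the Gaussian sum rate tends to zero.

### D. Some Implications for Related Channels

Let $\mu$ be the maximum of
$$\frac{1+(h_1^{\mathsf T}z)^2}{1+(h_e^{\mathsf T}z)^2}$$
over unit vectors $z$. Let $z^{(1)}$ be a maximizer and $z^{(e)}$ a minimizer.

**Corollary 2.** Suppose that $h_1$ is not parallel to $h_e$ and that, for $i=1$ or $i=e$,
$$1+(h_i^{\mathsf T}z^{(i)})^2<\big|z^{(i)}_1z^{(i)}_2\big|\sqrt{1+\|h_i\|^2}.\tag{10}$$

1. The largest secrecy rate of user 1 is $\frac12\log\mu$. Equivalently, this is the secrecy capacity of the wiretap channel in which transmitter 2 is a helper.
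2. The multiple access wiretap channel with receiver $Y_1$ has secrecy capacity region
$$\Big\{(R_1,R_2): R_1,R_2\ge0,\ R_1+R_2\le\tfrac12\log\mu\Big\}.$$

*Proof.* Solve (5) using only the constraints $i=1,e$. Both multipliers are positive because $(I+J)^{-1}$ has rank two. Thus $D=(d_1\ d_e)$ is invertible and $D^{\mathsf T}(I+J)D=M^{-1}$.

Write $H_i=I+h_ih_i^{\mathsf T}$. Since $H_id_i=(I+J)d_i$, both matrices $D^{\mathsf T}H_iD$ are diagonal, and $d_i^{\mathsf T}H_id_i=1/m_i$. Since $H_i\preceq I+J$, it follows that $d_i$ is parallel to $z^{(i)}$, and
$$\frac{\Delta}{\det H_e}=\frac{d_1^{\mathsf T}H_1d_1}{d_1^{\mathsf T}H_ed_1}=\mu.$$

Put $z=z^{(1)}$. As $T=D^{-1}X$, the variable $T_e$ is a nonzero multiple of $z_1X_2-z_2X_1$. The covariance of $X$ given $Y_1$ is $H_1^{-1}$, so
$$\frac{\tau_{e1}}{\rho_e^2}=\frac{z^{\mathsf T}H_1z}{z_1^2\det H_1},\qquad m_1\delta_1^2=\frac{z_2^2}{z^{\mathsf T}H_1z}.$$
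Condition (I) with $m_2=0$ is therefore (10) for $i=1$. Exchanging the indices $1$ and $e$ shows that (II) is (10) for $i=e$. The one-message argument of Theorem 2, together with Lemma 2, proves the first claim.

For the second claim, take $h_2=h_1$. Condition (10) is symmetric in the two input coordinates, so either user can attain $\frac12\log\mu$. Time sharing and Lemma 2 give the region. ∎

Condition (10) defines an open set of channels, and this set is nonempty. For example, $P_1=P_2=100$, $c_{21}=1$, $c_{1e}=4$ and $c_{2e}=6.25$ give $3.72<6.90$ for $i=1$. The helper channel then has secrecy capacity $0.92$ bit, although the eavesdropper hears each transmitter better than the receiver does.

Corollary 2 also applies to the second row of the table. There each user alone can attain $1.320$ bits, while the sum capacity is $1.491$ bits. Taking turns as sender and helper is thus strictly suboptimal, whatever codes are used.

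## V. Conclusion

We have shown that, on explicit open sets of Gaussian channels, independent transmitters attain the secrecy sum capacity of a cooperative transmitter with the same covariance constraint. Lattice binning lets the receivers decode sums of the transmitted sequences, and these sums supply the correlation needed for beamforming and dirty paper coding. The method also gives exact results for non-degraded helper and multiple access channels satisfying (10), and the entire interference region in the limit of Theorem 3. It remains open to characterize all channels on which the cooperative bound is attained, and to find the full interference region at finite SNR.
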